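# Omnithermal approximation without nested sets

Claude

*Autonomous unpublished manuscript*

**Summary**

The Tootsie Pop Algorithm (TPA) estimates the measures of all members of a nested family of sets at once, up to a common factor. Here the nesting requirement is removed. For any finite family of sets or unnormalized densities connected by overlaps, we estimate each ratio of normalizing constants by a ratio of two permanents, formed from independent exact draws. All the estimates are within a factor $e^{\epsilon}$, with probability at least $1-\delta$, after $O(\epsilon^{-2}(t_{\rm cov}+t_{\rm hit}\ln\delta^{-1}))$ draws. The times $t_{\rm cov}$ and $t_{\rm hit}$ are the cover and hitting times of a perfectly tuned tempering chain, which the method neither tunes nor runs. For fixed sampling proportions, unknown base measure and $\epsilon$ below an absolute constant, this order is optimal for every family in which the bound exceeds a coupon collector term. The maximum likelihood estimator can need polynomially more draws.

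*Keywords and Phrases:* Cover time; Normalizing constants; Permanents; Rao-Blackwellization.

## 1. INTRODUCTION

Comparing Bayesian models, priors or subsets of the data calls for many integrals of the form

$$Z_i=\int f_i\,d\mu,\qquad i=1,\ldots,K,$$

where $f_i\ge 0$ can be evaluated and $\pi_i=f_i/Z_i$ can be sampled. When $\mu$ is a prior and the $f_i$ are likelihoods, the ratios $Z_j/Z_i$ are Bayes factors. When the $f_i$ are indicators, they are ratios of measures of sets. Call an array $(\hat r_{ij})$ an $(\epsilon,\delta)$ *omnithermal approximation* if

$$\Pr\big(e^{-\epsilon}\le \hat r_{ij}Z_i/Z_j\le e^{\epsilon}\text{ for all }i,j\big)\ge 1-\delta .$$

The term is due to Huber and Schott (2010). Their Theorem 2 and its corollary give such an approximation for a continuous nested family of sets from $O(T^2\epsilon^{-2}\ln\delta^{-1})$ draws, where $e^T$ is the ratio of the largest measure to the smallest. The order $T^2\epsilon^{-2}$ cannot be lowered in general (Guo et al., 2026, Theorem 1.3). What can be improved is the hypothesis, since most families of models are not nested.

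The strongest finite sample result we know for general families is Theorem 13 of Micaletto (2026). It concerns the maximum likelihood estimator, also called MBAR. With a union bound, it gives an omnithermal approximation from

$$O\big(t_{\rm hit}\,[\epsilon^{-2}\ln(K/\delta)+\epsilon^{-1}K]\big) \tag{1}$$

draws, where $t_{\rm hit}$ is the largest mean hitting time of the chain defined in Section 2.2. That paper asks whether the factor $K$ in its sample size condition can be reduced to $\ln K$.

We show that a different estimator needs only

$$O\big(\epsilon^{-2}[t_{\rm cov}+t_{\rm hit}\ln\delta^{-1}]\big) \tag{2}$$

independent exact draws, with an absolute constant, whenever this chain is irreducible. Since $t_{\rm cov}\le t_{\rm hit}(1+\ln K)$, bound (2) is never of larger order than (1), and it can be smaller by a factor of order $K$. For nested sets it returns the order of TPA. We also show that for MBAR the answer to Micaletto's question is no, so the change of estimator is needed.

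Section 2 defines the estimator and Section 3 proves (2). Section 4 applies it to nested sets and to model choice. Section 5 gives confidence intervals that need no knowledge of the cover time. A lower bound follows in Section 6, and the example that defeats MBAR in Section 7. The last section compares the method with earlier ones.

Throughout, $\epsilon,\delta\in(0,1/8]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. USING PERMANENTS IN PLACE OF NESTING

The method needs the following.

(a) A $\sigma$-finite measure $\mu$.

(b) Functions $f_1,\ldots,f_K\ge0$, with $K\ge2$ and $0<Z_i<\infty$.

(c) Connectedness of the graph that joins $i$ to $j$ when $\mu(f_if_j>0)>0$.

(d) A vector $n=(n_1,\ldots,n_K)$ of positive integers, and $n_i$ draws from each $\pi_i$, all independent.

Without (c), the draws do not determine the ratios even in the limit.

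Put $N=\sum_i n_i$. Pool the draws into a multiset $\mathcal X=\{x_1,\ldots,x_N\}$, forgetting where each came from. For a nonnegative integer vector $n'$ with sum $N$, form the $N\times N$ matrix that has $n'_i$ columns equal to $(f_i(x_1),\ldots,f_i(x_N))^{\top}$ for each $i$. Write $\operatorname{per}(n')$ for its permanent, and $e_i$ for the $i$th unit vector.

**Algorithm 2.1** PermanentRatio$(n)$

```
for i from 1 to K do
    draw n_i points from π_i
end for
pool the points
for all i, j:  r̂_ij ← per(n − e_i + e_j) / per(n)
```

The denominator is almost surely positive, because the true origins of the points contribute a positive term. Let $G_{ij}=\hat r_{ij}Z_i/Z_j$ be the multiplicative error. The analysis starts from the fact that this error is a likelihood ratio.

**Theorem 1** *Let $q_{n'}$ be the density with respect to $\mu^N$ of a pooled sample of sizes $n'$, listed in random order. Then almost surely*

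$$\frac{\operatorname{per}(n')}{\operatorname{per}(n)}\prod_i Z_i^{\,n_i-n'_i}=\frac{q_{n'}(\mathcal X)}{q_n(\mathcal X)}, \tag{3}$$

*and this variable has mean at most 1. In particular $G_{ij}=q_{n-e_i+e_j}/q_n$. Moreover $G_{ij}G_{ji}\le1$.*

*Proof.* Averaging the product density over the $N!$ orders gives $q_{n'}=\operatorname{per}(n')\prod_iZ_i^{-n'_i}/N!$, which proves (3). The mean is the integral of $q_{n'}$ over $\{q_n>0\}$, so it is at most 1.

The Alexandrov–Fenchel inequality for permanents (Egorychev, 1981) states that

$$\operatorname{per}(a,b,Q)^2\ge\operatorname{per}(a,a,Q)\operatorname{per}(b,b,Q)$$

for nonnegative columns $a,b$ and a nonnegative $N\times(N-2)$ matrix $Q$. Taking for $a$ and $b$ the columns of $f_i$ and $f_j$ gives $\hat r_{ij}\hat r_{ji}\le1$. □

Consequently a lower bound on all the $G_{ij}$ also gives an upper bound.

### 2.1. *The nested case*

Let $f_i$ be the indicator of $A_i$, where $A_1\subset\cdots\subset A_K$. Matching the columns to points from the smallest set outward writes each permanent as a product of falling factorials. It follows that $\hat r_{i,i-1}$ is a sample fraction: among the draws from $A_i,\ldots,A_K$ that lie in $A_i$, it is the fraction that lie in $A_{i-1}$. For $j<i$, the estimate $\hat r_{ij}$ is the product of these fractions. This is the product-limit estimator of Lynden-Bell (1971).

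### 2.2. *The tuned chain*

The following chain is used only in the analysis. From state $i$, draw $X\sim\pi_i$ and move to $j$ with probability $p_j(X)$, where

$$p_j(x)=\frac{n_j\pi_j(x)}{\sum_l n_l\pi_l(x)}.$$

This is simulated tempering (Marinari and Parisi, 1992), with weights that depend on the unknown $Z_j$. Call its transition matrix $P$. Because

$$n_i\pi_i(x)p_j(x)=n_j\pi_j(x)p_i(x), \tag{4}$$

it is the random walk on a connected network with conductances $c_{ij}=n_iP_{ij}$.

Let $t_{\rm hit}$ be the largest mean time to go from one state to another. Let $t_{\rm cov}$ be the mean time to visit every state, from the worst start. Both depend on $n$ only through the proportions $n/N$.

For $\phi\in\mathbb R^K$, put $\|\phi\|=\max_i\phi_i-\min_i\phi_i$ and $g_\phi=\sum_i\phi_ip_i$. Writing the variance of $\phi$ under $p(x)$ in three ways gives

$$\mathcal E(\phi):=\frac12\sum_{i,j}c_{ij}(\phi_i-\phi_j)^2=\sum_in_i\int(g_\phi-\phi_i)^2\pi_i\,d\mu=\int\min_{a\in\mathbb R}\sum_in_i\pi_i(\phi_i-a)^2\,d\mu. \tag{5}$$

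The last form shows that $\mathcal E$ is nondecreasing and homogeneous in $n$.

The *Gaussian free field* $\eta$ has density proportional to $e^{-\mathcal E/2}$ on $\{\phi:\phi_1=0\}$. The variance $R_{ij}$ of $\eta_i-\eta_j$ is the effective resistance between $i$ and $j$, and $R_{ij}\ge1/n_i$ for $i\ne j$. Set

$$M=\mathrm E\|\eta\|,\qquad R=\max_{i,j}R_{ij}.$$

For the walk on any connected network with $\sum_{i,j}c_{ij}=N$,

$$t_{\rm hit}\asymp NR,\qquad t_{\rm cov}\asymp NM^2. \tag{6}$$

The first relation follows from the commute time identity. The second is the main theorem of Ding, Lee and Peres (2012). Loops do not affect it, since they change neither $\eta$ nor the mean time to cover and return divided by $N$. Standard facts on networks can be found in Levin and Peres (2017), and those on Gaussian processes in Talagrand (2014).

## 3. OMNITHERMAL APPROXIMATION

**Theorem 2** *Given (a) through (d), Algorithm 2.1 returns an $(\epsilon,\delta)$ omnithermal approximation whenever*

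$$M+\sqrt{R\ln\delta^{-1}}\le c\,\epsilon. \tag{7}$$

*In particular it does so whenever $N\ge C\epsilon^{-2}(t_{\rm cov}+t_{\rm hit}\ln\delta^{-1})$.*

Someone who knew the $Z_i$ could feed our draws to the tuned chain and count its visits. We show that each $G_{ij}$ is at least the conditional mean of a normalized visit count given $\mathcal X$. The estimator thereby inherits the accuracy of the tuned chain.

Arrange the $n_l$ draws from $\pi_l$ in a stack, and continue each stack with infinitely many imaginary independent draws. Start the tuned chain at state 1. Each time it needs a draw from $\pi_l$, it takes the next item of stack $l$.

Put $k_i=\lceil n_i/4\rceil$. For $j\neq i$, let $V_{ij}$ count the visits to $j$ between the first and the $(k_i+1)$th visit to $i$. Let $F_i$ be the event that the latter visit is reached without using an imaginary draw. Define

$$W_{ij}=\frac{n_i}{k_in_j}\,V_{ij}\,\mathbf 1(F_i).$$

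**Lemma 1** *For $i\ne j$, almost surely $G_{ij}\ge\mathrm E[W_{ij}\mid\mathcal X]$.*

*Proof.* A path is a sequence $\omega=(i_0,y_1,i_1,\ldots,y_s,i_s)$ of states and points. Its weight, its usage and its multiset of points are

$$w(\omega)=\prod_{t=1}^s\pi_{i_{t-1}}(y_t)p_{i_t}(y_t),\qquad u(\omega)=\sum_{t=0}^{s-1}e_{i_t},\qquad S(\omega)=\{y_1,\ldots,y_s\}.$$

An integral over paths means a sum over lengths and states, with the points integrated against $\mu$.

Let $\Phi\ge0$ be a measurable function of multisets of $N$ points. Let $\bar\Phi(S,v)$ be the mean of $\Phi$ when $S$ is completed by $v_l$ fresh draws from each $\pi_l$. Set $\bar\Phi(S,v)=0$ if $v$ has a negative entry. Given the path followed, the unread items of the stacks are fresh draws. Hence

$$\mathrm E[\Phi(\mathcal X)V_{ij}\mathbf 1(F_i)]=\int w(\omega)V_{ij}(\omega)\,\bar\Phi(S(\omega),n-u(\omega)), \tag{8}$$

where the integral is over paths from 1 that end at their $(k_i+1)$th visit to $i$.

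Account for the factor $V_{ij}$ by marking one of the visits that it counts. Let $h\in\{1,\ldots,k_i\}$ be the number of visits to $i$ before the mark. Cut the path at the last of these visits and at the mark. For fixed $h$, marked paths then correspond bijectively to triples in which

- $\omega_1$ starts at 1 and ends at its $h$th visit to $i$;
- $\omega_2$ goes from $i$ to $j$ without returning to $i$;
- $\omega_3$ starts at $j$ and ends at its $(k_i+1-h)$th visit to $i$.

Let $\bar\omega_2$ be $\omega_2$ read backwards. It ranges over all paths from $j$ that end at their first visit to $i$. It has the same points as $\omega_2$. By (4) and the definition of usage,

$$w(\omega_2)=\frac{n_j}{n_i}\,w(\bar\omega_2),\qquad u(\bar\omega_2)=u(\omega_2)-e_i+e_j.$$

With $n'=n-e_i+e_j$, the contribution of $h$ to (8) is therefore

$$\frac{n_j}{n_i}\int w(\omega_1)w(\bar\omega_2)w(\omega_3)\,\bar\Phi\big(S(\omega),\,n'-u(\omega_1)-u(\bar\omega_2)-u(\omega_3)\big).$$

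This integral describes a second experiment. Take stacks with $n'_l$ real draws, and keep the same functions $p_l$. Run three walks in succession on these stacks, starting at $1$, $j$ and $j$, and stop them by the rules that define $\omega_1$, $\bar\omega_2$ and $\omega_3$. The integral is the mean of $\Phi(\mathcal X)$ times the indicator that no imaginary draw is used. So it is at most $\int\Phi\,q_{n'}\,d\mu^N$.

Summing over $h$ gives $\mathrm E[\Phi W_{ij}]\le\int\Phi\,q_{n'}\,d\mu^N$. If $\Phi$ vanishes where $q_n$ does, the right side equals $\mathrm E[\Phi G_{ij}]$ by Theorem 1. Since $\Phi$ is otherwise arbitrary, the lemma follows. □

To control the visit counts, give the chain independent $\mathrm{Ex}(1)$ holding times. Stop it when it has spent time $n_1t$ at state 1. Let $n_lL_l(t)$ be the time spent at $l$ by then, and $U_l(t)$ the number of visits to $l$ begun by then. The next lemma follows the blanket time argument of Ding, Lee and Peres (2012).

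**Lemma 2** *There is an absolute constant $C_1$ with the following property. If $y\ge1$, $t\in(0,1]$ and $a:=C_1(M+\sqrt{Ry})\le1$, then $1/n_l\le a/3$ for all $l$, and*

$$\Pr\big(\max_l|U_l(t)/n_l-t|>a\big)\le6e^{-y}.$$

*Proof.* The first claim holds because $1/n_l\le R\le(a/C_1)^2$.

Take $\eta$ independent of the chain. The generalized Ray–Knight theorem (Eisenbaum et al., 2000) states that the vectors

$$\big(L_l(t)+\eta_l^2/2\big)_l\quad\text{and}\quad\big((\eta_l+\sqrt{2t})^2/2\big)_l$$

have the same law. Let $b=M+\sqrt{2Ry}$. Gaussian concentration gives $\max_l|\eta_l|\le\|\eta\|\le b$ except with probability $e^{-y}$. Apply this on both sides. For large $C_1$, except with probability $2e^{-y}$,

$$\max_l|L_l(t)-t|\le\sqrt2\,b+b^2\le a/3.$$

The successive holding times at $l$ form a rate 1 Poisson process $\Pi_l$, and $U_l(t)$ is within 1 of $\Pi_l(n_lL_l(t))$. Apply Doob's inequality to $\exp(\pm\lambda(\Pi_l(s)-s))$ with $\lambda=a/12$, using $e^{x}-1-x\le x^2$ for $|x|\le1$. This gives

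$$\Pr\Big(\sup_{s\le2}|\Pi_l(n_ls)/n_l-s|>a/3\Big)\le2\exp(-n_la^2/72). \tag{9}$$

To sum these bounds, order the sample sizes as $n_{(1)}\le\cdots\le n_{(K)}$. The first $k$ states in this order are at mutual resistance at least $1/n_{(k)}$. Sudakov's inequality then gives $n_{(k)}M^2\ge c\ln k$. Also $n_{(k)}R\ge1$. For large $C_1$ it follows that $n_{(k)}a^2/72\ge2\ln k+y$, so the bounds (9) add up to at most $4e^{-y}$.

Outside these events, $|U_l(t)/n_l-t|\le 1/n_l+2a/3\le a$ for every $l$. □

*Proof of Theorem 2.* Let $D=\max_{i\ne j}(1-W_{ij})_+$, which lies in $[0,1]$. We claim that for all $y\ge1$, with $a=C_1(M+\sqrt{Ry})$,

$$\Pr(D>24a)\le18e^{-y}. \tag{10}$$

This is trivial if $a>1/24$. Otherwise apply Lemma 2 at three values of $t$, and suppose that none of the three exceptional events occurs.

- By $t=2a$, every state has been visited, and each $j$ at most $3an_j$ times.
- By $t=1/4-a$, each $i$ has been visited at most $k_i$ times, and each $j$ at least $(1/4-2a)n_j$ times.
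- By $t=3/4$, each $i$ has been visited at least $n_i/2\ge k_i+1$ times, and each $l$ at most $n_l$ times. Here we used $n_i\ge 3/a\ge72$.

The first two facts give $V_{ij}\ge(1/4-5a)n_j$. The third shows that every $F_i$ occurs. As $k_i\le(1+4a)n_i/4$, we obtain $W_{ij}\ge(1-20a)/(1+4a)\ge1-24a$. This proves (10).

Integrating (10) gives $(\mathrm E D^s)^{1/s}\le C(M+\sqrt{Rs})$ for $s\ge1$. By Jensen's inequality the same bound holds for $\bar D=\mathrm E[D\mid\mathcal X]$. Take $s=\ln\delta^{-1}$. Markov's inequality and (7) show that, with probability at least $1-\delta$,

$$\bar D\le eC\big(M+\sqrt{R\ln\delta^{-1}}\big)\le\epsilon/2 .$$

On this event Lemma 1 gives $G_{ij}\ge1-\epsilon/2\ge e^{-\epsilon}$ for all pairs. Theorem 1 then gives $G_{ij}\le1/G_{ji}\le e^{\epsilon}$. The second assertion of the theorem follows from (6). □

Often one knows only that certain pairs of distributions overlap well. That is enough to choose $n$.

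**Corollary 2.1** *Let $H$ be a connected graph on $\{1,\ldots,K\}$ with edge set $E$. Suppose that $\int\min(\pi_i,\pi_j)\,d\mu\ge\alpha>0$ on every edge. In terms of simple random walk on $H$, put*

$$N_0=C\alpha^{-1}\epsilon^{-2}\big(t_{\rm cov}(H)+t_{\rm hit}(H)\ln\delta^{-1}\big).$$

*With $n_i=\lceil N_0\deg(i)/(2|E|)\rceil$, Algorithm 2.1 returns an $(\epsilon,\delta)$ omnithermal approximation from at most $2N_0$ draws.*

*Proof.* In the middle expression of (5), divide the $i$th term equally among the edges at $i$. Since $(g-\phi_i)^2+(g-\phi_j)^2\ge(\phi_i-\phi_j)^2/2$,

$$\mathcal E(\phi)\ge\frac{\alpha N_0}{4|E|}\sum_{\{i,j\}\in E}(\phi_i-\phi_j)^2.$$

So every $R_{ij}$ is at most $4|E|/(\alpha N_0)$ times its value for $H$ with unit conductances. By the Sudakov–Fernique inequality the same is true of $M^2$. Applying (6) to $H$ gives (7). Rounding adds at most $K\le N_0$ draws. □

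## 4. EXAMPLES: NESTED SETS AND MODEL CHOICE

Consider first the setting of TPA, with a known bound $T\ge2$ on the log ratio of the outer measure to the inner one. Huber and Schott (2010) show that the levels visited by $r$ runs form a Poisson process of rate $r$ on the log measure scale.

Take $r=2k$ with $k=\lceil C\ln(T/\delta)\rceil$, and keep every $k$th level together with the two end sets. By the Chernoff bound for gamma variables, except with probability $\delta/3$ all gaps are at most 1 and all but the last are at least $1/4$. This yields $O(T)$ sets at a cost of $O(T\ln(T/\delta))$ draws.

Now apply Corollary 2.1 to the path through these sets, with $\alpha=1/e$. Its cover and hitting times are $O(T^2)$. The measure of any intermediate set is at least a fraction $1/e$ of that of the next larger retained set. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2}\ln(T/\delta))$ draws per retained set estimate all these fractions to the required accuracy. The total is $O(T^2\epsilon^{-2}\ln\delta^{-1})$. So the guarantee of TPA is, up to a constant, the case of a path.

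For a family that is not nested, consider the $K=2^d$ models obtained by including or omitting each of $d$ factors of the likelihood. Suppose that posteriors differing in one factor overlap by at least $\alpha$. The hypercube has $t_{\rm hit}=O(K)$ and $t_{\rm cov}=O(Kd)$. Hence all Bayes factors are obtained from $O(\alpha^{-1}\epsilon^{-2}(d+\ln\delta^{-1}))$ draws per model. Bound (1) asks for a number of draws per model that is exponential in $d$.

## 5. CERTIFYING THE OUTPUT

Theorem 1 also gives intervals that are valid without any knowledge of the overlaps. For a positive integer $k\le\min_ln_l$ and $i\ne j$, put

$$\underline r_{ij}=\left(\frac{\delta}{K^2}\cdot\frac{\operatorname{per}(n-ke_i+ke_j)}{\operatorname{per}(n)}\right)^{1/k}.$$

**Theorem 3** *Assume (a) through (d). With probability at least $1-\delta$, all pairs $i\ne j$ satisfy*

$$\underline r_{ij}\le Z_j/Z_i\le1/\underline r_{ji}.$$

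*Suppose also that $k=\lceil\epsilon^{-1}\ln(K^2/\delta)\rceil$ and $N\ge C\epsilon^{-2}t_{\rm hit}\ln(K/(\epsilon\delta))$. Then with probability at least $1-\delta$, every endpoint is within a factor $e^{2\epsilon}$ of the true ratio.*

*Proof.* Fix $i\neq j$ and write $Q_l=q_{n-le_i+le_j}(\mathcal X)$. By (3),

$$\underline r_{ij}Z_i/Z_j=\big(\delta K^{-2}Q_k/Q_0\big)^{1/k}.$$

Since $\mathrm E[Q_k/Q_0]\le1$, Markov's inequality and a union bound prove the first claim.

For the second, (6) gives $\min_l n_l\ge1/R\ge2k$. So each allocation $n-le_i+le_j$ with $l<k$ is at least $n/2$ in every entry. By (5) its resistances are at most $2R$, and hence its value of $M$ is at most $C\sqrt{R\ln K}$.

Put $\delta'=\delta/(K^2ke^{k\epsilon})$, so that $\ln(1/\delta')\le C\ln(K/(\epsilon\delta))$. Theorem 2 shows that under this allocation the event $Q_{l+1}<e^{-\epsilon}Q_l$ has probability at most $\delta'$.

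If $l$ is the first index at which this event occurs, then $Q_0\le e^{l\epsilon}Q_l$. Under the actual allocation, therefore, $l$ is the first such index with probability at most $e^{l\epsilon}\delta'$. Sum over $l$ and over pairs. With probability at least $1-\delta$, every pair has $Q_k/Q_0\ge e^{-k\epsilon}$ and $G_{ij}=Q_1/Q_0\ge e^{-\epsilon}$.

The first of these inequalities gives $\underline r_{ij}Z_i/Z_j\ge e^{-2\epsilon}$. The second, with Theorem 1, gives $Q_1/Q_0\le e^\epsilon$. On this event $Q_0,\ldots,Q_k$ are positive, and by the Alexandrov–Fenchel inequality their successive ratios are nonincreasing. So $\underline r_{ij}Z_i/Z_j\le e^{\epsilon}$ as well. □

## 6. A LOWER BOUND

If $\mu$ were known, the integrals could be found without sampling. As in Kong et al. (2003), we therefore treat the base measure as the unknown. The next theorem allows the estimator to know it within a factor $e$.

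**Theorem 4** *Fix (a) through (d), and put $\tau=t_{\rm cov}+t_{\rm hit}\ln\delta^{-1}$. Suppose that one function of the labelled draws, possibly randomized, is an $(\epsilon,\delta)$ omnithermal approximation for every base measure $\nu$ with $e^{-1}\le d\nu/d\mu\le e$.*

*(i) If $\epsilon\le c$ and $\tau\ge C(N/\min_ln_l)\ln(K/\delta)$, then $N\ge c\,\epsilon^{-2}\tau$.*

*(ii) If all eigenvalues of $P$ are at least $\alpha>0$ and $\epsilon\le c\alpha^4$, then $N\ge c\,\alpha^4\epsilon^{-2}\tau$.*

For equal sample sizes, the threshold in (i) is the coupon collector time $CK\ln(K/\delta)$. The condition in (ii) holds, for instance, for sets that each have a fraction $\alpha$ of their measure outside all the others. Some condition is needed, since identical functions $f_i$ require no draws.

*Proof.* For $\phi$ with $\phi_1=0$ and $\|\phi\|\le1$, consider the base measure $e^{g_\phi}\mu$. These tilts are modelled on those of Micaletto (2026, Theorem 14), and Step 1 is essentially his two-point argument. The mean of $g_\phi$ under $\pi_i$ is $(P\phi)_i$. By Jensen's inequality and Hoeffding's lemma, the new constants satisfy

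$$0\le\ln(Z_i(\phi)/Z_i)-(P\phi)_i\le\|\phi\|^2/8. \tag{11}$$

Each new sampling law is at most $e$ times the old one. So by (5), for every $\psi$,

$$\sum_in_i\operatorname{Var}_{i,\phi}(g_\psi)\le e\,\mathcal E(\psi). \tag{12}$$

Let $\Sigma$ be the covariance matrix of $\eta$. Define $M'$ and $R'$ in the same way as $M$ and $R$, with $P\eta$ in place of $\eta$. In Steps 1 and 2, let $\alpha\in(0,1]$ and $\epsilon\le c\alpha^4$.

*Step 1: if $R'\ge\alpha^2R$, then $R\ln\delta^{-1}\le C\epsilon^2/\alpha^2$.*

Let the pair $i,j$ attain $R'$, and take $\phi=(3\epsilon/R')\Sigma P^{\top}(e_i-e_j)$. Then

$$(P\phi)_i-(P\phi)_j=3\epsilon,\qquad\mathcal E(\phi)=9\epsilon^2/R',\qquad\|\phi\|\le3\epsilon/\alpha,$$

the last by Cauchy–Schwarz. By (11), the values of $\ln(Z_i/Z_j)$ at $0$ and at $\phi$ differ by more than $2\epsilon$. The estimator thus yields a test with both error probabilities at most $\delta$.

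By (12) and Taylor's formula, the Kullback–Leibler divergence between the two laws of the data is at most $e\mathcal E(\phi)/2$. The Bretagnolle–Huber inequality gives $\ln(1/(4\delta))\le C\epsilon^2/R'$, which proves the claim.

*Step 2: if $M'\ge\alpha M$, then $M\le C\epsilon/\alpha^2$.*

We adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995) to the norm $\|\cdot\|$. Put

$$\rho=\sqrt\epsilon,\qquad\lambda=\rho/(4M),\qquad\chi(\phi)=(1-\|\phi\|/\rho)_+ .$$

Give $\phi$ the law of $\lambda\eta$, so that $\mathrm E\chi\ge3/4$, and draw the data under $e^{g_\phi}\mu$. Let $\hat y_j=\ln(\hat r_{1j}Z_1/Z_j)$, where $\hat r$ now denotes the given estimator. By (11), whenever $\chi(\phi)>0$ we have $\|P\phi-\hat y\|\le3\epsilon$ with conditional probability at least $7/8$.

For a fixed vector $y$, define on $\{\phi_1=0\}$

$$\Psi_{\sigma,y}(\phi)=\mathrm E\|P(\phi+\sigma\eta')-y\|,$$

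where $\eta'$ is a copy of $\eta$. For $\sigma>0$ this function is smooth, convex and 1-Lipschitz for $\|\cdot\|$. Its convexity gives $\Delta:=\operatorname{tr}(\Sigma\nabla^2\Psi_{\sigma,y})\ge0$. It is also convex in $\sigma$, so the heat equation gives

$$\sigma^2\Delta=\sigma\,\partial_\sigma\Psi_{\sigma,y}\ge\Psi_{\sigma,y}-\Psi_{0,y}\ge\sigma M'-2\|P\phi-y\|.$$

Take $\sigma=12\epsilon/M'$ and $y=\hat y$. Then $\Delta\ge M'^2/(24\epsilon)$ when $\|P\phi-\hat y\|\le3\epsilon$, and so

$$\mathrm E[\chi\Delta]\ge M'^2/(40\epsilon). \tag{13}$$

Now fix the data and integrate by parts in $\phi$. This is allowed because $\chi$ is Lipschitz with compact support. With $\ell$ denoting the likelihood and $Y=\Sigma\nabla\ln\ell$, the Lipschitz property of $\Psi$ gives

$$\mathrm E[\chi\Delta]\le\mathrm E\|\Sigma\nabla\chi\|+\lambda^{-2}\mathrm E\|\phi\|+\mathrm E[\chi\|Y\|]. \tag{14}$$

The vector $\psi=\Sigma(e_i-e_j)$ is the voltage of a unit current from $i$ to $j$, so $\|\psi\|=\mathcal E(\psi)=R_{ij}$. The first term of (14) is therefore at most $R/\rho\le2M^2/\rho$. The second equals $4M^2/\rho$.

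For the third term, fix $\phi$ with $\chi(\phi)>0$. The difference $Y_i-Y_j$ is the sum of the centered values of $g_\psi$ at the draws. These are independent and bounded by $R_{ij}$, and by (12) their total variance is at most $eR_{ij}$. Bernstein's inequality gives

$$\Pr(|Y_i-Y_j|>x)\le2\exp(-c\min(x^2,x)/R_{ij}).$$

Write $d(i,j)=\sqrt{R_{ij}}$; both $d$ and $d^2$ are metrics. For a centered process with these tails, generic chaining gives $\mathrm E\|Y\|\le C(\gamma_2(d)+\gamma_1(d^2))$ (Talagrand, 2014, Theorem 2.2.23). The definitions of the chaining functionals give $\gamma_1(d^2)\le\gamma_2(d)^2$. The majorizing measure theorem (ibid., Theorem 2.4.1) gives $\gamma_2(d)\le CM$.

Combining (13) and (14),

$$\frac{\alpha^2M^2}{40\epsilon}\le\frac{6M^2}{\sqrt\epsilon}+CM^2+CM.$$

For $\epsilon\le c\alpha^4$, the first two terms on the right add up to at most half of the left side. The claim follows.

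*Step 3: conclusion.*

For (ii), expand $\eta$, modulo constants, in eigenvectors of $P$ that are orthonormal for the weights $n_i$. The coefficients are independent. So each increment of $P\eta$ has at least $\alpha^2$ times the variance of the corresponding increment of $\eta$. Thus $R'\ge\alpha^2R$, and $M'\ge\alpha M$ by Sudakov–Fernique. Both steps apply, and (6) finishes the proof.

For (i), put $n_*=\min_ln_l$. The variable $(\eta-P\eta)_i$ has variance $(n_i-c_{ii})/n_i^2\le1/n_*$. Hence

$$\sqrt{R'}\ge\sqrt R-2/\sqrt{n_*},\qquad M'\ge M-2\sqrt{2\ln K/n_*}.$$

Take $\alpha=1/2$. Either Step 1 applies or $R\le16/n_*$. Either Step 2 applies or $M^2\le32\ln K/n_*$. In every case (6) gives

$$\tau/N\le C\big(\epsilon^2+\ln(K/\delta)/n_*\big).$$

The hypothesis on $\tau$ allows the last term to be absorbed into the left side. □

## 7. EXAMPLE: WHERE MAXIMUM LIKELIHOOD FAILS

The maximum likelihood estimator (Vardi, 1985; Kong et al., 2003), named MBAR by Shirts and Chodera (2008), is a positive solution of

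$$\hat Z_i=\int f_i\,d\hat\mu,\qquad\hat\mu=\sum_{x\in\mathcal X}\frac{\delta_x}{\sum_ln_lf_l(x)/\hat Z_l}, \tag{15}$$

where $\delta_x$ is the unit mass at $x$. The following family makes it accumulate small biases of the kind described by Neyman and Scott (1948).

Let $J$ be even, and take disjoint sets $B_0,\ldots,B_J$ with $\mu(B_t)=J^t$. For $t\ge1$, split $B_t$ into $J$ cells $B_{t,w}$ of equal measure. The family consists of the $K=J^2$ sets

$$A_{t,w}=B_{t-1}\cup B_{t,w},\qquad1\le t,w\le J.$$

Draw $m$ points from each.

**Theorem 5** *For this family $t_{\rm hit}\le CK$, and Algorithm 2.1 returns an $(\epsilon,\delta)$ omnithermal approximation once $m\ge C\epsilon^{-2}\ln(K/\delta)$. For all large $J$ and all $m\ge1$, with probability at least $1/2$, every positive solution of (15) overestimates some ratio by a factor of at least $\exp(c\sqrt K/m-7)$.*

*Proof.* For $t<J$, a draw from $A_{t,w}$ lies in $B_{t,w}$ with probability $1/2$. The tuned chain then moves to each $(t+1,w')$ with probability $1/(2J)$. So any two states in consecutive layers are joined by conductance $m/(4J)$.

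Spreading a unit flow from one state evenly over an adjacent layer costs energy $4/m$. Carrying an evenly spread flow through at most $J$ layers costs at most $4/m$. By Thomson's principle, $R\le36/m$. The first sentence follows from (6), from $M\le C\sqrt{R\ln K}$, and from Theorem 2.

Let $D_{t,w}$ count the pooled points in $B_{t,w}$. Let $S_t$ count the draws from $A_{t,1},\ldots,A_{t,J}$ that lie in $B_t$, and put $s_t=S_t/(Jm)$. The $S_t$ are independent $\mathrm{Bin}(Jm,1/2)$ variables. Group the indices $w$ into $J/2$ disjoint pairs. For large $J$, the following hold together with probability at least $1/2$.

1. Every $s_t$ lies in $[1/3,2/3]$.
2. The sum $\sum_{t<J}\ln(s_t/(1-s_t))$ is at least $-5$.
3. For every $t<J$, at least $J/16$ pairs satisfy $|D_{t,w}-D_{t,w'}|\ge\sqrt m/8$.

Indeed, item 1 fails with probability at most $2Je^{-J/18}$ by Hoeffding's inequality. In item 2, replace a summand by zero when $s_t\notin[1/3,2/3]$. The summands are then symmetric with total variance at most 6, so Chebyshev's inequality bounds the additional failure probability by $6/25$.

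For item 3, condition on the draws from layer $t+1$. The differences are then independent translates of $\mathrm{Bin}(2m,1/2)$, whose atoms are at most $1/\sqrt{\pi m}$. Each pair therefore qualifies with probability at least $1/4$. By Hoeffding's inequality, item 3 fails with probability at most $Je^{-J/64}$.

Assume these three events and take a solution of (15). Put $b_t=\hat\mu(B_t)$, which is positive by item 1, and define

$$v_{t,w}=\hat\mu(B_{t,w})/b_{t-1},\qquad u_{t,w}=v_{t,w}/(1+v_{t,w}).$$

Evaluating $\hat\mu$ on a cell gives

$$D_{t,w}/m=u_{t,w}+\kappa_tv_{t,w}, \tag{16}$$

where $\kappa_J=0$ and $\kappa_t=b_{t-1}\sum_w1/\hat Z_{t+1,w}$ for $t<J$. In the latter case

$$\kappa_t\sum_wv_{t,w}=\sum_w(1-u_{t+1,w})\le J. \tag{17}$$

The sum $\sum_wD_{t,w}$ equals $S_J$ for $t=J$, and $S_t+Jm-S_{t+1}$ otherwise. Summing (16) and using downward induction on $t$ shows that $J^{-1}\sum_wu_{t,w}=s_t$.

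The function $u/(1-u)$ has second derivative at least 2 on $[0,1)$. Therefore

$$\frac{b_t}{Jb_{t-1}}=\frac1J\sum_wv_{t,w}\ge\frac{s_t}{1-s_t}+\frac1J\sum_w(u_{t,w}-s_t)^2. \tag{18}$$

This is at least $1/2$, so $\kappa_t\le2$ by (17). The right side of (16) is thus a 33-Lipschitz function of $u_{t,w}$ on $[0,3/4]$.

Consider a pair from item 3. Either one member has $u_{t,w}>3/4$, or the two values of $u$ differ by at least $1/(264\sqrt m)$. In both cases one member has $|u_{t,w}-s_t|\ge c/\sqrt m$. So the last term of (18) is at least $c/m$ for $t<J$.

Take logarithms in (18), recalling that $s_t/(1-s_t)\le2$, and sum using item 2. This gives

$$\ln(b_{J-1}/b_0)\ge(J-1)\ln J+cJ/m-5.$$

Finally, $\hat Z_{J,1}\ge b_{J-1}$. Some $w$ has $u_{1,w}\le2/3$, and hence $\hat Z_{1,w}\le3b_0$. The true ratio $Z_{J,1}/Z_{1,w}$ is $J^{J-1}$, and the claim follows. □

At fixed accuracy and confidence, MBAR thus needs at least order $\sqrt K$ draws per set on this family, while order $\ln K$ suffices for Algorithm 2.1.

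## 8. COMPARISON TO EARLIER METHODS

- **TPA.** It finds its own sets and has small explicit constants, but it requires nesting. Algorithm 2.1 accepts any connected finite family and takes the allocation $n$ as input. Theorem 4 concerns that allocation, and we make no claim about choosing the best one adaptively.

- **Gibbs families.** Suppose there is one parameter, the energies lie in $\{0\}\cup[1,h]$, and the log ratio is $T$. Harris and Kolmogorov (2024) obtain an omnithermal approximation from $O(T\epsilon^{-2}\ln h\ln\delta^{-1})$ draws. Guo et al. (2026) show that this is optimal at fixed confidence when $\ln h\le T$. Those algorithms rely on the exponential form of the family, and their bounds are not improved here.

- **MBAR.** Micaletto (2026) uses the network of Section 2.2 and relates its resistances to the error of a single ratio. His bound has explicit constants and is sharper for a single ratio at high accuracy. The contributions here are the removal of the term linear in $K$, the proof that MBAR cannot achieve this, and the identification of the cover time as the cost of estimating all ratios.

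- **Permanents.** The formula for the density of an unlabelled sample is classical (Vaughan and Venables, 1972), and permanents also arise in tests for truncated data (Diaconis, Graham and Holmes, 2001). We are not aware of an earlier use of their ratios to estimate normalizing constants.

- **Running time.** Our bounds count draws. For rational entries, the algorithm of Jerrum, Sinclair and Vigoda (2004) approximates a nonnegative permanent within a factor $e^{\epsilon}$, with failure probability $\delta$, in time polynomial in the input size, $\epsilon^{-1}$ and $\ln\delta^{-1}$. Algorithm 2.1 can therefore be carried out to the required accuracy in polynomial time with no further draws. The polynomial has high degree, and we do not claim that the method is fast in practice.
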